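\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{subsection}
\DeclareMathOperator{\conv}{conv}

\title{Integrality of Change-Point MIP Formulations via a Single Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Narula, Dey, and Xie that their extended segment-assignment polytope for piecewise linear fitting is integral. Rounding down the nested variables of a vertex keeps every tight constraint tight, so the vertex equals its own rounding. The argument needs no total unimodularity, no decomposition into integer points, and no check that the rounded point is feasible. We also verify that the complete relaxations project onto this entire polytope, and we use one small example to recover the non-integrality of both benchmark formulations.
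\end{abstract}

\section{Introduction}
\label{sec:intro}

Offline change-point detection by piecewise linear (PWL) fitting splits $T$ ordered observations into at most $K$ consecutive blocks and fits a line to each block. A mixed-integer programming (MIP) model records the split in binary segment-assignment variables. \citet{ndx} express these variables as differences of nested monotone vectors. Their main theorem (Proposition~1 and Corollary~1 of their paper) states that the linear programming (LP) relaxation of these constraints is integral, as is its projection onto the segment-assignment variables.

Their proof quotes the total unimodularity of matrices whose rows are differences of unit vectors. It then uses the preservation of total unimodularity under several matrix operations, and finally the integrality theorem for totally unimodular systems. We replace all three steps by the identity
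\[
\lfloor a\rfloor-\lfloor b\rfloor=a-b\qquad\text{whenever } a-b\in\mathbb{Z}.
\]
This note makes three contributions:
\begin{itemize}
\item The main theorem is proved for all $K$ and $T$ in one paragraph (Proposition~\ref{prop:main}), and its projected form follows (Corollary~\ref{cor:proj}). Neither proof depends on any other result of this note.
\item The fitting, breakpoint, and continuity constraints are shown to cut nothing from the projection (Proposition~\ref{prop:full}). This step passes from the assignment constraints to the complete formulations, and is left implicit by \citet{ndx}.
\item The two comparison results of \citet{ndx} are derived from a single point with two distinct columns (Propositions~\ref{prop:basic} and~\ref{prop:alt}). This replaces a total-variation estimate and a rank computation with $24$ constraints.
\end{itemize}

\subsection{Literature Review}

The benchmark models are due to \citet{goldberg} and \citet{rebennack}. Following \citet{ndx}, we call them the Basic and Alternative formulations, respectively.

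The integrality theorem can be obtained from several older results. The nested variables range over the order polytope of a product of two chains. The vertices of order polytopes are known from \citet{geissinger} and \citet{stanley}, and can be read off a description of the faces by partitions of the poset. Ordered segment assignments are also an instance of the staircase compatibility of \citet{staircase}, who give two totally unimodular formulations for that class.

The shortest earlier arguments that we know avoid matrices. One rounds all coordinates at a common threshold, checks that every threshold gives a feasible point, and averages over the threshold to recover the original point. This is the dependent rounding method of \citet{btv}; see \citet{baermann} for the related geometric method of Zuckerberg. Another, familiar from mechanism design \citep[Chapter~2]{boergers}, perturbs a fractional monotone function in two opposite directions and checks that both perturbations remain monotone and within bounds.

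Our proof is closest to threshold rounding, since the floor of a number in $[0,1]$ is its rounding at threshold $1$. It is also classical that rounding down preserves difference constraints with integer right-hand sides, as in the theory of L-convex sets \citep{murota}. The simplification comes from applying the rounding only to the \emph{equations} that determine a vertex. One rounded point then suffices, and both the feasibility check and the averaging disappear. We have not seen the proof written in this form, but its ingredients are standard and it may be folklore for difference constraints.

Section~\ref{sec:form} states the formulations, Section~\ref{sec:lp} contains the proofs, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:small} completes the comparison with the benchmarks for the smallest values of $K$.

\section{MIP Formulations for Multiple Change-Point Detection}
\label{sec:form}

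We restate the models as they appear in \citet{ndx}, with the same constraint labels. The data are $(x_t,y_t)$, $t=1,\ldots,T$, with $x_1<\cdots<x_T$. Unless a range is given, $j$ runs over $1,\ldots,K$ and $t$ over $1,\ldots,T$. The objective function plays no role in the results and is omitted.

\subsection{Basic MIP Formulation}

\paragraph{Decision variables and parameters.}
The binary variable $\delta_{j,t}$ indicates that observation $t$ lies in segment $j$. The slope and intercept $(m_j,c_j)$ lie in a nonempty box that does not depend on $j$. The fitted values $\hat y_t$ and the breakpoints $r_0,\ldots,r_K$ are real. The constants $M_{1,t}$ are nonnegative.

\paragraph{Constraints.}
\begin{enumerate}[label=\textbf{(A\arabic*)}, wide]
\item Segment assignment: $\sum_{j}\delta_{j,t}=1$.
\item Value assignment: $|m_jx_t+c_j-\hat y_t|\le M_{1,t}(1-\delta_{j,t})$.
\item Breakpoint localization: $x_1=r_0\le r_1\le\cdots\le r_K=x_T$, and
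\begin{equation}
\label{eq:loc}
r_j\ge x_1+(x_t-x_1)\delta_{j,t},\qquad r_{j-1}\le x_T-(x_T-x_t)\delta_{j,t}.
\end{equation}
These are the big-$M$ inequalities of \citet{ndx}, with their constants $x_t-x_1$ and $x_T-x_t$ substituted.
\item Continuity (optional): $m_jr_j+c_j=m_{j+1}r_j+c_{j+1}$ for $j<K$.
\end{enumerate}

\subsection{Alternative MIP Formulation}

This model has no breakpoint variables. It consists of (A2) and the following blocks.
\begin{enumerate}[label=\textbf{(B\arabic*)}, wide]
\item Segment assignment: (A1) holds and, for $j<K$ and $t<T$,
\begin{gather}
\delta_{j+1,t+1}\le\delta_{j,t}+\delta_{j+1,t},\label{eq:contig}\\
\delta_{1,t+1}\le\delta_{1,t},\qquad \delta_{K,t+1}\ge\delta_{K,t}.\label{eq:ends}
\end{gather}
\item Continuity (optional): Write $g_j(x)=(m_{j+1}-m_j)x+c_{j+1}-c_j$. For $j<K$ and $t<T$, with variables $\gamma_j\in\{0,1\}$ and $\delta^\pm_{j,t}\in[0,1]$ and nonnegative constants $M_{4,t}$,
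\begin{align*}
-g_j(x_t)&\le M_{4,t}(1-\delta^+_{j,t}), & g_j(x_{t+1})&\le M_{4,t+1}(1-\delta^+_{j,t}),\\
g_j(x_t)&\le M_{4,t}(1-\delta^-_{j,t}), & -g_j(x_{t+1})&\le M_{4,t+1}(1-\delta^-_{j,t}),\\
\delta^+_{j,t}&\ge\delta_{j,t}+\delta_{j+1,t+1}+\gamma_j-2, & \delta^-_{j,t}&\ge\delta_{j,t}+\delta_{j+1,t+1}-\gamma_j-1.
\end{align*}
\end{enumerate}

\subsection{Extended Formulations}

These models use additional binary variables $X_{j,t}$ for $1\le j\le K-1$. We border the array $X$ with two constant rows, $X_{0,t}=0$ and $X_{K,t}=1$.
\begin{enumerate}[label=\textbf{(C\arabic*)}, wide]
\item Extended segment assignment:
\begin{align}
\delta_{j,t}&=X_{j,t}-X_{j-1,t}, && 1\le j\le K,\label{eq:link}\\
X_{j,t}&\ge X_{j,t+1}, && 1\le j\le K-1,\ t<T,\label{eq:time}\\
X_{j+1,t}&\ge X_{j,t}, && 1\le j\le K-2.\label{eq:nest}
\end{align}
\end{enumerate}
The Extended Basic formulation uses (C1) in place of (A1), and the Extended Alternative formulation uses (C1) in place of (B1).

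\begin{definition}[Ordered Assignments]
A binary array $\delta$ satisfying (A1) has \emph{labels} $s(1),\ldots,s(T)$, defined by $\delta_{s(t),t}=1$. It is \emph{ordered} if $s(1)\le\cdots\le s(T)$. We write $S$ for the set of ordered assignments.
\end{definition}

\begin{remark}[A Common Line]
\label{rem:line}
Give every segment the same pair $(m,c)$ from the parameter box, and set $\hat y_t=mx_t+c$, $\gamma_j=0$, and $\delta^\pm_{j,t}=1$. Every $g_j$ then vanishes, and (A2), (A4), and (B2) hold for all $\delta\in[0,1]^{K\times T}$ and all $r$. In the multi-dimensional models with shared change-points, the same choice is made in each dimension, so the results below cover those models too.
\end{remark}

\section{Analysis of the Linear Programming Relaxations in Delta-Space}
\label{sec:lp}

The relaxation of a formulation lets each binary variable range over $[0,1]$ and keeps all constraints, including the bilinear block (A4) if present. We use the same symbols for the relaxed variables. A polytope is \emph{integral} if its vertices are integer vectors.

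We use the usual description of a vertex $v$: it is the only solution of the constraints tight at $v$, read as equations. Indeed, if $w\ne v$ were another solution, feasible or not, then both points $v\pm\varepsilon(w-v)$ would be feasible for small $\varepsilon>0$.

\subsection{Integrality of the Extended Formulations}

Let $EB$ be the polytope of pairs $(X,\delta)$ that satisfy (C1) and have all entries in $[0,1]$. Let $P$ be its projection onto the $\delta$ variables.

\begin{proposition}[Integrality of $EB$]
\label{prop:main}
For all $K$ and $T$, every vertex of $EB$ is an integer vector.
\end{proposition}

\begin{proof}
Given a vertex $(X,\delta)$, put $X'=\lfloor X\rfloor$ entrywise, which leaves the two constant rows unchanged, and define $\delta'$ from $X'$ by \eqref{eq:link}. Each inequality that is tight at $(X,\delta)$ says that a difference of two entries of $X$ equals $0$ or $1$. This is clear for \eqref{eq:time} and \eqref{eq:nest}, and for the bounds the differences are $\delta_{j,t}=X_{j,t}-X_{j-1,t}$ and $X_{j,t}=X_{j,t}-X_{0,t}$. Rounding down does not change an integer difference, so $(X',\delta')$ satisfies with equality every constraint that is tight at $(X,\delta)$. Hence $(X,\delta)=(X',\delta')$, which is an integer vector.
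\end{proof}

\begin{corollary}
\label{cor:proj}
The projection $P$ equals $\conv(S)$, and in particular it is integral.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:main}, $EB$ is the convex hull of its integer points, so $P$ is the convex hull of their projections. A binary array $X$ satisfies \eqref{eq:nest} exactly when each column $t$ switches once from $0$ to $1$, at some row $s(t)\in\{1,\ldots,K\}$. Then \eqref{eq:link} says that $\delta$ has labels $s(t)$, and \eqref{eq:time} says that $s(t)\le s(t+1)$. The projections of the integer points therefore form the set $S$.
\end{proof}

This completes the proof of the main theorem of \citet{ndx}.

\begin{remark}[Additional Difference Constraints]
\label{rem:more}
The proof of Proposition~\ref{prop:main} applies equally after adding any constraints of the form $X_{i,u}-X_{j,t}\le b$ with $b\in\mathbb{Z}$.
\end{remark}

The other blocks of a formulation also involve $\delta$, so they could in principle cut $EB$ and create fractional vertices in the projection. We next rule this out.

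\begin{proposition}[Projection of the Complete Relaxations]
\label{prop:full}
With or without continuity, the relaxation of either Extended formulation has projection $EB$ in the $(X,\delta)$-space and projection $P$ in the $\delta$-space.
\end{proposition}

\begin{proof}
Both relaxations include the constraints of $EB$, so we must show that every point of $EB$ extends to a feasible solution. By Remark~\ref{rem:line}, it suffices to find breakpoints satisfying (A3) for each $\delta\in P$. Since (A3) is linear in $(\delta,r)$ and $P=\conv(S)$, we may assume that $\delta\in S$. Set
\[
r_j=\max\bigl(\{x_1\}\cup\{x_t: s(t)\le j\}\bigr),\qquad j=0,\ldots,K.
\]
Then $x_1=r_0\le\cdots\le r_K=x_T$, which also gives \eqref{eq:loc} when $\delta_{j,t}=0$. Because the labels are nondecreasing, $r_{s(t)-1}\le x_t\le r_{s(t)}$, which is \eqref{eq:loc} when $\delta_{j,t}=1$.
\end{proof}

\subsection{Fractionality of the Benchmark Formulations}
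\label{subsec:frac}

Let $T\ge2$. Let $B$ be the projection of the relaxed Basic formulation onto the $\delta$ variables. By Remark~\ref{rem:line}, $B$ is the projection of the polytope defined by (A1), (A3), and $0\le\delta\le1$, so it is itself a polytope. Let $A$ be the polytope defined by (B1) and $0\le\delta\le1$. \citet{ndx} show that $P\subsetneq B$ by an example with $(K,T)=(4,8)$, and that $A$ is not integral by an example with $(K,T)=(4,6)$.

We obtain both conclusions from the first two columns of their second example. For $K\ge3$, define
\begin{equation}
\label{eq:witness}
\delta^*_{\cdot,1}=\bigl(\tfrac12,0,\tfrac12,0,\ldots,0\bigr),\qquad
\delta^*_{\cdot,t}=\bigl(\tfrac12,\tfrac12,0,0,\ldots,0\bigr)\quad\text{for } t\ge2.
\end{equation}
This point satisfies (A1). It lies outside $P$, because \eqref{eq:link} would give $X_{2,1}=\frac12<1=X_{2,2}$, contrary to \eqref{eq:time}. Note also that a polytope whose integer points all lie in $S$ can be integral only if it is contained in $\conv(S)=P$.

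\begin{proposition}[Strict Containment in the Basic Projection]
\label{prop:basic}
If $K\ge3$ and $T\ge2$, then $P\subsetneq B$, and $B$ is not integral.
\end{proposition}

\begin{proof}
The equations \eqref{eq:link} telescope to (A1), so Proposition~\ref{prop:full} gives $P\subseteq B$. As in \citet[Appendix~C]{ndx}, take $r_1=\cdots=r_{K-1}=(x_1+x_T)/2$. Then \eqref{eq:loc} holds whenever $0\le\delta_{j,t}\le\frac12$, and hence $\delta^*\in B\setminus P$.

Every integer point of $B$ is ordered, since $s(t+1)<s(t)$ would imply
\[
x_{t+1}\le r_{s(t+1)}\le r_{s(t)-1}\le x_t.
\]
As $B\not\subseteq P$, it follows that $B$ is not integral.
\end{proof}

\begin{proposition}[Non-Integrality of the Alternative Polytope]
\label{prop:alt}
If $K\ge4$ and $T\ge2$, then $A$ is not integral.
\end{proposition}

\begin{proof}
Rows $1$ and $K$ of $\delta^*$ are constant, so \eqref{eq:ends} holds. The left side of \eqref{eq:contig} is nonzero only for $j=1$, where it equals $\frac12=\delta^*_{1,t}$. Hence $\delta^*\in A\setminus P$.

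Now consider an integer point of $A$. If $s(t+1)=1$, then $s(t)=1$ by \eqref{eq:ends}. If $s(t+1)=j+1\ge2$, then $s(t)\in\{j,j+1\}$ by \eqref{eq:contig}. Thus every integer point of $A$ is ordered, and $A\not\subseteq P$ shows that $A$ is not integral.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Every inequality in the extended segment-assignment block bounds a difference of two entries of the bordered array $X$ by an integer. A vertex and its rounding therefore solve the same determining equations, and this proves integrality. The remaining constraints leave the projection unchanged, and one violated monotonicity inequality shows that both benchmark formulations are fractional. By Remark~\ref{rem:more}, the same integrality proof is available for other segmentation rules that can be written as integer bounds on such differences.

\appendix
\numberwithin{equation}{section}

\section{Benchmark Formulations with Two or Three Segments}
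\label{app:small}

We settle the sizes not covered in Section~\ref{subsec:frac}. The outcome, for $K,T\ge2$, is that $B$ is integral only when $K=T=2$, in which case $B=P$, and that $A$ is integral exactly when $K\le3$.

\paragraph{Basic formulation, $K=2$.}
The proof of Proposition~\ref{prop:basic} still shows that $P\subseteq B$ and that the integer points of $B$ are ordered. The inequalities in \eqref{eq:loc} involving $r_0$ or $r_2$ always hold, and the others read
\begin{equation}
\label{eq:two}
x_1+(x_t-x_1)\delta_{1,t}\le r_1\le x_T-(x_T-x_t)\delta_{2,t}.
\end{equation}

Suppose $T\ge3$, and put $\lambda=(x_2-x_1)/(x_T-x_1)\in(0,1)$. Take $r_1=x_2$, $\delta_{\cdot,2}=(1,0)$, and $\delta_{\cdot,t}=(\lambda,1-\lambda)$ for $t\ne2$. Then \eqref{eq:two} is immediate for $t=2$. For $t\ne2$ it follows from
\[
x_1+(x_T-x_1)\lambda=x_2=x_T-(x_T-x_1)(1-\lambda).
\]
Since $\delta_{1,1}<\delta_{1,2}$, this point lies in $B\setminus P$, so $B$ is not integral.

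Suppose $T=2$. The left inequality of \eqref{eq:two} at $t=2$ and the right inequality at $t=1$ give $\delta_{1,2}\le1-\delta_{2,1}=\delta_{1,1}$. This is \eqref{eq:time} for $X_{1,t}=\delta_{1,t}$, so $B=P$.

\paragraph{Alternative formulation, $K\in\{2,3\}$.}
For $\delta\ge0$ satisfying (A1), put $X_{j,t}=\sum_{i\le j}\delta_{i,t}$. Then \eqref{eq:link}, \eqref{eq:nest}, and the bounds hold, and \eqref{eq:ends} is equivalent to \eqref{eq:time}. If $K=2$, the right side of \eqref{eq:contig} equals $1$, so $A=P$.

If $K=3$, then \eqref{eq:contig} for $j=1$ is implied by $\delta_{2,t+1}\le X_{2,t+1}\le X_{2,t}$. For $j=2$ it reads $X_{1,t}-X_{2,t+1}\le0$. Thus $A$ is the projection of the polytope obtained by adding these difference constraints to $EB$. That polytope is integral by Remark~\ref{rem:more}, and hence so is $A$.

\end{document}
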